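\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\title{Optimal Online Prediction under Arbitrary Limits on Selectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

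\begin{document}
\maketitle

\begin{abstract}
A selective forecaster watches an adversarial bounded sequence and makes one prediction, choosing both when to predict and what to predict. Liu and Qiao~\cite{LQ25} asked for the optimal error when only some timesteps are available. We study every restriction at once: the forecaster chooses from an arbitrary menu of times and linear targets. We introduce the \emph{congestion} $\Gamma$ of a menu, which is the value of a semidefinite program. For data in the unit ball of $\R^d$ with $d\ge2$, the optimal error of adaptive, nonlinear forecasters always lies between $(1-1/d)\Gamma$ and $\Gamma$. The upper bound is attained by an oblivious linear forecaster, and the factor $1-1/d$ is the best possible in every dimension. For scalar data, the optimal error is $\Theta(\Gamma)$ whenever the targets are window averages, with arbitrary lead times. On general scalar menus, adaptivity can gain a factor of $\Theta(\log(1/\Gamma))$, and no more.
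\end{abstract}

\section{Introduction}

Suppose that a bounded sequence of length $n$ is revealed one entry at a time. A forecaster may stop once, pick a window of upcoming entries, and predict their average. Even on an adversarial sequence, this freedom is enough for an expected squared error of $O(1/\log n)$~\cite{Drucker13}, which is optimal~\cite{QV19}. How does the error change when the freedom is restricted?

Liu and Qiao~\cite{LQ25} began the instance-by-instance study of this question. In their model of Prediction with Limited Selectivity (PLS), the forecaster may stop only at prescribed times. Their upper and lower bounds can be exponentially far apart, and they asked for a complexity measure that captures the optimal error.

The stopping time is only one of the things that an application may constrain. A contract may be offered for just a few durations. A forecast may be due long before its window opens. The quantity of interest may be a discounted average, an average over weekends, or the difference between two periods. We treat all such constraints together by giving the forecaster an arbitrary \emph{menu} of stopping times and targets.

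The main difficulty is that the forecaster chooses from the menu adaptively. They can wait for a rare history after which some target happens to be easy, so a distribution that is hard on average need not give a lower bound. Prior work overcomes this with tree constructions that are tailored to intervals. A general menu has no such structure.

Our contributions are the following:
\begin{itemize}
\item We define an efficiently computable measure, termed ``congestion'', and show that it determines the optimal error of \emph{every} menu up to a factor of $d/(d-1)$ when the data have dimension $d\ge2$.
\item For scalar data, we show that congestion determines the optimal error up to a constant factor on all menus of windows, which include all PLS instances, and up to a logarithmic factor on all other menus.
\item We prove that neither the factor $d/(d-1)$ nor the logarithm can be improved.
\end{itemize}

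\subsection{Problem Formulation}

Let $\|\cdot\|$ be the Euclidean norm and $\B^d$ the unit ball of $\R^d$. We write $[n]=\{1,\ldots,n\}$ and $x_{1:t}=(x_1,\ldots,x_t)$. Intervals of timesteps are sets of consecutive integers.

\begin{definition}[Prediction from a menu]\label{def:menu}
An \emph{option} is a pair $o=(t_o,a_o)$, where $t_o\in\{0,\ldots,n-1\}$ and the weight vector $a_o\in\R^n$ is supported on $\{t_o+1,\ldots,n\}$ and satisfies $\sum_i|a_o(i)|\le1$. A \emph{menu} $\calM$ is a finite nonempty set of options.

The forecaster knows $\calM$. A hidden sequence $x\in(\B^d)^n$ is fixed in advance and revealed in order. Having seen $x_{1:t}$, the forecaster may select an option $o\in\calM$ with $t_o=t$ and announce $\hat\mu\in\R^d$. This ends the game with error $\|\hat\mu-\mu_o\|^2$, where $\mu_o\coloneqq\sum_i a_o(i)x_i$ is the \emph{target}. Exactly one option must be selected.
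\end{definition}

The weights may sum to less than one. This happens, for example, when part of an average has already been observed and is subtracted off.

\begin{definition}
The \emph{worst-case error} of a randomized forecaster is the supremum of its expected error over $x\in(\B^d)^n$. The infimum of the worst-case error over all forecasters is denoted by $\OPT_d(\calM)$. A forecaster is \emph{oblivious} if it draws its option before seeing any data. It is also \emph{linear} if $\hat\mu$ is a linear combination of $x_1,\ldots,x_{t_o}$ whose coefficients depend only on $o$.
\end{definition}

\begin{definition}[Window menu]
In a \emph{window menu}, each $a_o$ is the uniform distribution on an interval $I_o$. The \emph{lead time} of $o$ is $\min I_o-t_o-1$.
\end{definition}

A PLS instance with stopping time set $\calT$ is the window menu of all options with $t_o\in\calT$ and zero lead time. Using scalar data in $[0,1]$, as in~\cite{LQ25}, divides all errors by $4$.

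\subsection{Our Results}

\paragraph{Congestion.} Cut the time horizon just before timestep $s$. A prediction is exposed to a surprise at time $s$ if it is made before the cut and its target extends past the cut. Our measure asks how thinly a random option can spread this exposure, at all cuts simultaneously.

\begin{definition}[Congestion]\label{def:congestion}
For $s\in[n]$, let $a_o^s\in\R^n$ be given by $a_o^s(i)\coloneqq a_o(i)\cdot\one[t_o<s\le i]$. The \emph{congestion} $\Gamma(\calM)$ is the minimum of $\sum_{i=1}^nq_i$ over all distributions $p$ on $\calM$ and all $q\in\R^n$ such that
\begin{equation}\label{eq:congestion}
\sum_{o\in\calM}p_o\,a_o^s(a_o^s)^\top\preceq\diag(q)\qquad\text{for every }s\in[n].
\end{equation}
\end{definition}

This is a semidefinite program of size polynomial in $n$ and $|\calM|$. Its constraints force $q\ge0$. Concentrating $p$ on one option and taking $q_i=|a_o(i)|$ shows that $\Gamma(\calM)\le1$.

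\paragraph{A characterization for all menus.} Low congestion yields a forecaster of the simplest kind.

\begin{theorem}\label{thm:upper}
For every menu $\calM$, there is an oblivious linear forecaster whose worst-case error is at most $\Gamma(\calM)$ in every dimension.
\end{theorem}

Our main result is that no forecaster can do much better.

\begin{theorem}\label{thm:lower}
For every menu $\calM$ and every $d\ge2$,
\[
\left(1-\frac1d\right)\Gamma(\calM)\le\OPT_d(\calM)\le\Gamma(\calM).
\]
\end{theorem}

Thus, already for planar data, adaptivity and nonlinearity together save at most a factor of $2$, regardless of the menu and the horizon. To prove the lower bound, we read the dual of Definition~\ref{def:congestion} as an unbounded Gaussian sequence that is hard to predict. We then make it bounded by letting each entry move only tangentially to the sphere on which it currently lies. Every option remains hard after almost every history.

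\paragraph{Scalar data.} There are no tangential directions when $d=1$. A different construction gives the following.

\begin{theorem}\label{thm:scalar}
Let $\calM$ be a menu with $\Gamma=\Gamma(\calM)>0$.
\begin{enumerate}
\item[(1)] If $\calM$ is a window menu, with arbitrary lead times, then $\OPT_1(\calM)=\Theta(\Gamma)$, with absolute implied constants.
\item[(2)] In general, $\OPT_1(\calM)\ge\Gamma/(16\ln(16/\Gamma))$.
\end{enumerate}
\end{theorem}

\paragraph{Tightness.} One family of menus shows that both losses are unavoidable.

\begin{theorem}\label{thm:tight}
The following hold even for menus with nonnegative weights.
\begin{enumerate}
\item[(1)] For every $d\ge2$, the infimum of $\OPT_d(\calM)/\Gamma(\calM)$ over menus with $\Gamma(\calM)>0$ is exactly $1-1/d$.
\item[(2)] There are menus with arbitrarily small congestion $\Gamma>0$ on which $\OPT_1=O(\Gamma/\log(1/\Gamma))$.
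\end{enumerate}
\end{theorem}

The gain in part~(2) is due to adaptivity, since oblivious forecasters always incur error $\Omega(\Gamma)$; see Section~\ref{sec:discussion}.

\paragraph{Explicit formulas.} Without lead times, congestion has a combinatorial description. Say that an interval has \emph{scale} $j$ if its length lies in $[2^j,2^{j+1})$. For an interval $J\subseteq[n]$, let $U_j(J)$ be the union of the windows $I_o\subseteq J$ of scale $j$. Define
\[
\Lambda(\calM)\coloneqq\max_{J}\frac1{|J|}\sum_{j\ge0}|U_j(J)|.
\]
This is the number of scales at which an average timestep of $J$ is covered, for the best choice of $J$. Note that $\Lambda(\calM)\ge1$.

\begin{corollary}\label{cor:windows}
For every window menu $\calM$ with zero lead times and every $d\ge1$, $\OPT_d(\calM)=\Theta(1/\Lambda(\calM))$.
\end{corollary}

In a PLS instance, the stopping times divide the timesteps after $\min\calT$ into blocks of lengths $l_1,\ldots,l_m$. The question of~\cite{LQ25} is answered by the following special case.

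\begin{corollary}\label{cor:pls}
The optimal error of a PLS instance is $\Theta(1/(1+H^\star))$, where $H^\star$ is the maximum over $i\le j$ of the Shannon entropy of the distribution proportional to $(l_i,\ldots,l_j)$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Related Work}

Selective prediction originates with Drucker~\cite{Drucker13}. Qiao and Valiant proved the matching lower bound~\cite{QV19} and studied a learning variant~\cite{QV21}. Their hard distribution is a martingale whose distance from its starting point grows deterministically. Our proof of Theorem~\ref{thm:lower} uses the same principle.

The closest work is that of Liu and Qiao~\cite{LQ25}. In terms of their approximate uniformity $\widetilde U$, they bound the error of PLS by $O(1/\log\widetilde U)$ from above and by $\Omega(\max\{1/\widetilde U^2,1/\log m\})$ from below. Their two logarithmic bounds correspond to $\log_2\widetilde U\le H^\star\le\log_2m$. Qiao and Wu~\cite{QW26} carry timing constraints of this kind over to regret minimization.

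Chen, Valiant, and Valiant~\cite{CVV20} brought semidefinite programming to this area; see also~\cite{BC21}. They fix a distribution over sample and target sets, and compute an estimator that is within a factor of $\pi/2$ of the best \emph{semilinear} estimator. For a fixed $p$, the forecaster of Theorem~\ref{thm:upper} is of their type. Our lower bounds apply to arbitrary forecasters, whose choice of time and target may depend on the data.

Theorem~\ref{thm:lower} can be viewed as a sequential analogue of the positive semidefinite Grothendieck inequality~\cite{Nesterov98,BOV10}. The classical rounding normalizes Gaussian vectors, and it controls correlations only on average over the past. We round with \emph{tangential motion}, a diffusion known from stochastic control~\cite{LR21,CR22}. For $d=2$, the martingale inequality in Section~\ref{sec:tight} is related to the classical fact that the $L^1$ norm of a conformal martingale controls its square function~\cite{GS72}. Our upper bound is an application of Arveson's distance formula~\cite{Arveson75}, which we derive in the usual way from Parrott's theorem~\cite{Parrott78}. The treatment of windows uses Carleson packings and maximal functions, which are standard in dyadic harmonic analysis~\cite{LN19}.

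\section{An Instance-Dependent Upper Bound}\label{sec:upper}

We view the design of a linear forecaster as a matrix completion problem. A \emph{contraction} is a real matrix of operator norm at most $1$.

\begin{lemma}[Parrott~\cite{Parrott78}]\label{lem:parrott}
If $\begin{pmatrix}P&Q\end{pmatrix}$ and $\begin{pmatrix}Q\\R\end{pmatrix}$ are contractions, then $\begin{pmatrix}P&Q\\Y&R\end{pmatrix}$ is a contraction for some $Y$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $(p,q)$ be optimal in Definition~\ref{def:congestion}, and discard the options with $p_o=0$. For $i>t_o$, set $A_{o,i}\coloneqq a_o(i)\sqrt{p_o/q_i}$. If $q_i=0$, then \eqref{eq:congestion} with $s=i$ gives $a_o(i)=0$, and we set $A_{o,i}\coloneqq0$. By~\eqref{eq:congestion}, for each $s$ the submatrix with rows $\{o:t_o<s\}$ and columns $\{s,\ldots,n\}$ is a contraction.

We fill in the entries with $i\le t_o$ from right to left, so that the columns $s,\ldots,n$ form a contraction. For $s=n$, there is nothing to fill in. To pass from $s+1$ to $s$, split the rows into $\{t_o<s\}$ and $\{t_o\ge s\}$, and the columns into $\{s\}$ and $\{s+1,\ldots,n\}$. The top rows and the right columns form contractions. The missing entries are exactly the bottom left block, so Lemma~\ref{lem:parrott} supplies them. In the end, $A$ is a contraction.

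The forecaster draws $o\sim p$ and predicts $\hat\mu_o\coloneqq-\sum_{i\le t_o}A_{o,i}\sqrt{q_i/p_o}\,x_i$. Applying $A$ to each of the $d$ coordinates separately, we obtain
\[
\sum_op_o\|\mu_o-\hat\mu_o\|^2=\sum_o\Big\|\sum_{i=1}^nA_{o,i}\sqrt{q_i}\,x_i\Big\|^2\le\sum_{i=1}^nq_i\|x_i\|^2\le\Gamma(\calM).\qedhere
\]
\end{proof}

\section{Instance-Dependent Lower Bounds}\label{sec:lower}

\subsection{Shocks and Witnesses}

We first describe the dual of congestion.

\begin{definition}[Shock system]
A \emph{shock system} is a list $(s_1,v_1),\ldots,(s_K,v_K)$, ordered so that $1\le s_1\le\cdots\le s_K\le n$. Each $v_k\in\R^n$ is supported on $\{s_k,\ldots,n\}$, and $\sum_kv_k(i)^2\le1$ for every $i$. The \emph{value} of the system at option $o$ is
\[
V(o)\coloneqq\sum_{k:\,s_k>t_o}\ip{a_o}{v_k}^2.
\]
The system is \emph{flat} if each $v_k$ is a nonnegative multiple of the indicator vector of a set.
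\end{definition}

If the sequence were $\sum_kG_kv_k$ for independent standard Gaussians $G_k$, then $V(o)$ would be the variance of the target given the shocks that start by time $t_o$.

\begin{lemma}\label{lem:dual}
$\Gamma(\calM)$ is the maximum of $\min_{o\in\calM}V(o)$ over all shock systems.
\end{lemma}

\begin{proof}
For any shock system and any feasible $(p,q)$,
\[
\min_oV(o)\le\sum_k\sum_op_o\ip{a_o^{s_k}}{v_k}^2\le\sum_k\sum_iq_iv_k(i)^2\le\sum_iq_i.
\]
Conversely, the program in Definition~\ref{def:congestion} is strictly feasible, as can be seen by taking $p$ uniform and $q$ large. Strong duality gives multipliers $C_1,\ldots,C_n\succeq0$ such that $\sum_s(C_s)_{ii}=1$ for all $i$ and $\min_o\sum_s(a_o^s)^\top C_sa_o^s=\Gamma(\calM)$. Write each $C_s$ as a sum of matrices $vv^\top$. In each such $v$, set the coordinates before $s$ to zero, which does not change $\ip{a_o^s}{v}$. The resulting pairs $(s,v)$ form the desired system.
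\end{proof}

To handle adaptive forecasters, we exhibit fresh randomness whose correlation with the target does not depend on the past.

\begin{lemma}\label{lem:witness}
Let $x\in(\B^d)^n$ be random, and let $(\calF_t)$ be a filtration such that $x_{1:t}$ is $\calF_t$-measurable. Suppose that each option $o$ has a random vector $Z_o$ and constants $\alpha_o\ge0$, $\beta_o>0$ such that, almost surely,
\[
\E[Z_o\mid\calF_{t_o}]=0,\qquad\E[\ip{\mu_o}{Z_o}\mid\calF_{t_o}]=\alpha_o,\qquad\E[\|Z_o\|^2\mid\calF_{t_o}]=\beta_o.
\]
Then $\OPT_d(\calM)\ge\min_o\alpha_o^2/\beta_o$.
\end{lemma}

\begin{proof}
Fix a forecaster and its internal randomness. The event that it selects $o$ is in $\calF_{t_o}$, and on this event $\hat\mu$ is $\calF_{t_o}$-measurable. Hence $\E[\ip{\mu_o-\hat\mu}{Z_o}\mid\calF_{t_o}]=\alpha_o$ on this event. By Cauchy--Schwarz, $\E[\|\mu_o-\hat\mu\|^2\mid\calF_{t_o}]\ge\alpha_o^2/\beta_o$ there. Averaging over the selected option and the internal randomness bounds the expected error on the random sequence $x$, and thus the worst-case error.
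\end{proof}

\subsection{Hard Instance via Tangential Motion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, assume $\Gamma(\calM)>0$ and take an optimal shock system from Lemma~\ref{lem:dual}. Fix $\delta\in(0,1)$ and let $\kappa\coloneqq\sqrt{(1-\delta^2)/(d-1)}$.

\paragraph{The construction.} Let $W$ be a standard Brownian motion in $\R^d$ on the time interval $[0,K]$. For $y\ne0$, let $\Pi(y)\coloneqq I-yy^\top/\|y\|^2$ be the projection onto $y^\perp$. For each $i\in[n]$, define $X_i$ by
\[
X_i(0)=\delta e_1,\qquad dX_i(\tau)=\kappa\,v_k(i)\,\Pi(X_i(\tau))\,dW(\tau)\quad\text{for }\tau\in(k-1,k].
\]
All $n$ processes are driven by the same $W$. Since $\Pi$ is bounded and smooth away from the origin, a unique strong solution exists until $\|X_i\|$ reaches $\delta/2$. We have $\Pi(y)y=0$ and $\tr\Pi(y)^2=\tr\Pi(y)=d-1$, so It\^o's formula gives
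\[
d\|X_i\|^2=\kappa^2(d-1)v_k(i)^2\,d\tau=(1-\delta^2)v_k(i)^2\,d\tau.
\]
The norm is therefore deterministic and stays in $[\delta,1]$. In particular, the solution exists on all of $[0,K]$. We set $x_i\coloneqq X_i(K)\in\B^d$.

Let $k(t)$ be the number of shocks with $s_k\le t$, and let $\calF_t$ be generated by $W$ on $[0,k(t)]$. If $i\le t$ and $k>k(t)$, then $v_k(i)=0$. Thus $x_i=X_i(k(t))$ is $\calF_t$-measurable.

\paragraph{The witnesses.} For an option $o$, define
\[
Z_o\coloneqq\sum_{k>k(t_o)}\ip{a_o}{v_k}\,(W(k)-W(k-1)).
\]
This vector is centered and independent of $\calF_{t_o}$, and $\E\|Z_o\|^2=d\cdot V(o)$. For $k>k(t_o)$, the It\^o isometry gives
\[
\E[\ip{x_i}{W(k)-W(k-1)}\mid\calF_{t_o}]=\kappa v_k(i)\,\E\Big[\int_{k-1}^k\tr\Pi(X_i(\tau))\,d\tau\Bigm|\calF_{t_o}\Big]=\kappa(d-1)v_k(i).
\]
This is the key step: the projection depends on the history, but its trace does not. Summing over $i$ and $k$ yields $\E[\ip{\mu_o}{Z_o}\mid\calF_{t_o}]=\kappa(d-1)V(o)$. By Lemma~\ref{lem:witness},
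\[
\OPT_d(\calM)\ge\frac{\kappa^2(d-1)^2}{d}\min_oV(o)=(1-\delta^2)\left(1-\frac1d\right)\Gamma(\calM).
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Scalar Data via Random Overwriting}

For scalar data, we replace each small Gaussian shock by a rare large one that overwrites the entries it hits.

\begin{lemma}\label{lem:overwrite}
Suppose that a shock system satisfies $V(o)\ge\lambda$ for all $o\in\calM$, where $\lambda\in(0,1]$. Then $\OPT_1(\calM)\ge\lambda/(16\ln(16/\lambda))$. If the system is flat, then $\OPT_1(\calM)\ge\lambda/8$.
\end{lemma}

Together with Lemma~\ref{lem:dual}, this proves Theorem~\ref{thm:scalar}(2).

\begin{proof}
For each $k$, independently draw a uniform sign $\sigma_k$ and a threshold $\theta_k$ with density $u\mapsto u$ on $[0,\sqrt2]$. Shock $k$ \emph{hits} timestep $i$ if $|v_k(i)|>\theta_k$, which has probability $v_k(i)^2/2$. The probability that no later shock hits $i$ is $r_k(i)\coloneqq\prod_{k'>k}(1-v_{k'}(i)^2/2)\ge1/2$. Set
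\[
x_i\coloneqq\sum_k\frac{\sigma_k\sgn v_k(i)}{2r_k(i)}\cdot\one[k\text{ is the last shock that hits }i]\in[-1,1].
\]
Let $\calF_t$ be generated by the pairs $(\sigma_k,\theta_k)$ with $s_k\le t$. Then $x_{1:t}$ is $\calF_t$-measurable.

Fix an option $o$. In the rest of the proof, $k$ ranges over the shocks with $s_k>t_o$. Define
\[
f_k(u)\coloneqq\sum_ia_o(i)\sgn v_k(i)\cdot\one[|v_k(i)|>u],\qquad R_k\coloneqq\int_0^\infty f_k(u)^2u\,du,\qquad R\coloneqq\sum_kR_k.
\]
Since $f_k$ vanishes on $[1,\infty)$, we have $R_k=\E f_k(\theta_k)^2$. The witness $Z_o\coloneqq\sum_k\sigma_kf_k(\theta_k)$ is centered, is independent of $\calF_{t_o}$, and has variance $R$. In $\E[x_i\sigma_kf_k(\theta_k)\mid\calF_{t_o}]$, only the $k$-th term of $x_i$ survives averaging over $\sigma_k$. Averaging over the later thresholds then cancels the factor $r_k(i)$. Hence $\E[\mu_oZ_o\mid\calF_{t_o}]=R/2$, and the ratio in Lemma~\ref{lem:witness} is $R/4$. It remains to bound $R$.

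If $v_k$ is a multiple of an indicator, then $R_k=\ip{a_o}{v_k}^2/2$. So $R\ge\lambda/2$ for a flat system.

In general, let $m_k\coloneqq\sum_i|a_o(i)|v_k(i)^2$. Then $\sum_km_k\le1$, $|f_k(u)|\le\min\{1,m_k/u^2\}$, and $\ip{a_o}{v_k}=\int_0^\infty f_k(u)\,du$. Let $\eta\coloneqq\sqrt\lambda/4$, and split this integral at $\eta\sqrt{m_k}$ and $\sqrt{m_k}/\eta$. Each outer part is at most $\eta\sqrt{m_k}$ in absolute value. Applying Cauchy--Schwarz to the middle part gives
\[
|\ip{a_o}{v_k}|\le2\eta\sqrt{m_k}+\sqrt{R_k\ln(1/\eta^2)}.
\]
Taking the $\ell_2$ norm over $k$ yields $\sqrt\lambda\le\sqrt\lambda/2+\sqrt{R\ln(16/\lambda)}$, so $R\ge\lambda/(4\ln(16/\lambda))$.
\end{proof}

\subsection{Removing the Logarithm for Windows}

For a window menu, we show that every shock system can be made flat at a constant cost.

Let $\calD$ be the set of dyadic intervals $\{r2^j+1,\ldots,(r+1)2^j\}$ contained in $[n]$. For $Q\in\calD$, let $Q^+$ be $Q$ extended by $3|Q|$ timesteps on each side and intersected with $[n]$. For each option $o$, fix a longest dyadic interval $Q_o\subseteq I_o$. Then $|I_o|<4|Q_o|$ and $I_o\subseteq Q_o^+$.

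\begin{definition}[Packing]
A function $\rho:\calD\to\R_{\ge0}$ is a \emph{$C$-packing} if $\sum_{Q'\subseteq Q}\rho(Q')|Q'|\le C|Q|$ for every $Q\in\calD$. We write $\rho[o]$ for the sum of $\rho(Q)$ over all $Q\in\calD$ with $Q_o\subseteq Q\subseteq\{t_o+1,\ldots,n\}$.
\end{definition}

\begin{lemma}\label{lem:to-packing}
There is an absolute constant $C\ge1$ such that, for every window menu and every shock system, some $C$-packing satisfies $\rho[o]\ge V(o)/7$ for all $o$.
\end{lemma}

The proof is in Appendix~\ref{app:packing}. The next lemma goes in the reverse direction.

\begin{lemma}\label{lem:from-packing}
If a $1$-packing satisfies $\rho[o]\ge\lambda$ for all $o$, where $\lambda\in(0,1]$, then some flat shock system satisfies $V(o)\ge\lambda/256$ for all $o$.
\end{lemma}

\begin{proof}
For $i\in Q\in\calD$, let $h_Q(i)\coloneqq\sum_{Q':\,i\in Q'\subseteq Q}\rho(Q')$, and let $E_Q\coloneqq\{i\in Q:h_Q(i)\le4\}$. For each $Q$, create the shock $(\min Q,\frac12\sqrt{\rho(Q)}\,\one_{E_Q})$. For any $i$, considering the largest $Q$ with $i\in E_Q$ shows that $\sum_{Q:\,i\in E_Q}\rho(Q)\le4$. So these shocks form a flat system.

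Fix $o$, and list the intervals counted in $\rho[o]$ as $Q_o=Q_1\subset Q_2\subset\cdots$. Let $r$ be the first index with $\rho(Q_1)+\cdots+\rho(Q_r)\ge\lambda$. Since $\rho\le1$, this sum is at most $2$. The average of $h_{Q_o}$ over $Q_o$ is at most $1$, so at least half of the timesteps $i\in Q_o$ satisfy $h_{Q_o}(i)\le2$. These timesteps belong to all of $E_{Q_1},\ldots,E_{Q_r}$, and they form at least $1/8$ of $I_o$. Thus $V(o)\ge(\lambda/4)\cdot(1/8)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}(1)]
Apply Lemma~\ref{lem:to-packing} to an optimal shock system, and divide the resulting packing by $C$. Lemma~\ref{lem:from-packing} with $\lambda=\Gamma/(7C)$ gives a flat system of value $\Omega(\Gamma)$ at every option. By Lemma~\ref{lem:overwrite}, $\OPT_1(\calM)=\Omega(\Gamma)$. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\section{Tightness}\label{sec:tight}

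We prove Theorem~\ref{thm:tight} in two steps. First, we construct menus for which any hard distribution yields a martingale that satisfies a certain inequality. Then we determine how strong this inequality can be.

\subsection{Menus via a Tree Construction}

\begin{definition}[The menu $\calM_{T,b}$]
Take a complete $b$-ary tree with its root at depth $0$ and its leaves at depth $T+1$, where $b\ge2$. From left to right, each leaf is assigned $2^T-1$ consecutive timesteps, labeled by the nonempty sets $S\subseteq[T]$. For a node $u$, let $t(u)$ be the number of timesteps that precede its subtree. Let $y_u(S)$ be the average of the entries with label $S$ in its subtree.

For $u$ at depth $s\in[T]$ and a distribution $\lambda$ on $\{S:s\in S\}$, let
\[
y_u^\lambda\coloneqq\sum_{S\ni s}\lambda_S\sqrt{|S|/T}\cdot y_u(S).
\]
The menu offers the target $y_u^\lambda$ at time $t(u)$, for every such $u$ and every $\lambda$ in a fixed finite $(1/b)$-net of these distributions in $\ell_1$ distance.
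\end{definition}

All weights are nonnegative and sum to at most $1$. For each node $u$ at depth $s\in[T]$, create a shock that starts at $t(u)+1$. It equals $1/\sqrt{|S|}$ on the timesteps below $u$ whose label $S$ contains $s$, and zero elsewhere. A timestep with label $S$ is affected by exactly $|S|$ shocks, so this is a shock system. The shock of $u$ has inner product $1/\sqrt T$ with the weights of every option at $u$. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:gamma-tree}
\Gamma(\calM_{T,b})\ge1/T.
\end{equation}

\begin{definition}[Robust sequence]
A sequence of random vectors $\xi_1,\ldots,\xi_T\in\R^d$ is \emph{$\gamma$-robust} if $\E[\xi_s\mid\xi_{1:s-1}]=0$ and $\E[\|\xi_s\|^2\mid\xi_{1:s-1}]\le1$ for all $s$, and
\begin{equation}\label{eq:robust}
\sqrt\gamma\,\sum_{s\in S}\E h_s\le\sqrt{|S|}\cdot\E\Big\|\sum_{s\in S}h_s\xi_s\Big\|
\end{equation}
for every $S\subseteq[T]$ and all nonnegative square-integrable $h_s=h_s(\xi_{1:s-1})$.
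\end{definition}

One may think of $h_s$ as a gambler's stake on $\xi_s$. Robustness says that large expected stakes force a large expected displacement. The next two lemmas are proved in Appendix~\ref{app:tight}.

\begin{lemma}\label{lem:closure}
The laws of the $\gamma$-robust sequences of a given length and dimension form a compact set under weak convergence. Moreover, $\gamma$-robustness is preserved by: (a) passing to a subsequence; (b) conditioning on a positive-probability event determined by an initial segment, and deleting that segment; (c) replacing consecutive groups of $k$ terms by their sums divided by $\sqrt k$.
\end{lemma}

\begin{lemma}\label{lem:reduction}
Fix $d,T\ge1$ and $\gamma'>\gamma>0$. If $\OPT_d(\calM_{T,b})>\gamma'/T$ for every $b$, then there is a $\gamma$-robust sequence of length $T$ in $\R^d$.
\end{lemma}

\subsection{The Sharp Constant in Dimension $d$}

\begin{lemma}\label{lem:sharp}
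If there are $\gamma$-robust sequences of every length in $\R^d$, then $\gamma\le1-1/d$.
\end{lemma}

\begin{proof}
We reduce to Gaussian sequences by a standard subsequence argument (cf.~\cite{Aldous77}), and then choose the stakes explicitly.

\paragraph{Reduction to Gaussian sequences.} Metrize weak convergence by the Prokhorov distance. By compactness and Ramsey's theorem, for each $m$, a sufficiently long robust sequence has a subsequence of length $m$ with the following property: for every $k\le m$, the laws of all its length-$k$ subsequences are within $1/m$ of each other. Take a diagonal limit as $m\to\infty$. We obtain an infinite sequence $\xi$ whose finite subsequences are $\gamma$-robust and have laws that depend only on their length. By the Ryll-Nardzewski theorem~\cite[Theorem~1.1]{Kallenberg05}, any sequence with the latter property is conditionally i.i.d.\ given a random distribution $\nu$. Its empirical distributions converge to $\nu$ almost surely.

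Fix $\nu_0$ in the support of the law of $\nu$, and let $\epsilon>0$. Consider the event that the empirical distribution of $\xi_{1:m}$ is within $\epsilon$ of $\nu_0$. Its probability stays bounded away from zero as $m\to\infty$. Given this event, $\nu$ is therefore within $2\epsilon$ of $\nu_0$ with probability tending to $1$. Apply Lemma~\ref{lem:closure}(b), and let $m\to\infty$ and then $\epsilon\to0$. This shows that i.i.d.\ samples from $\nu_0$ are $\gamma$-robust for every length. In particular, $\nu_0$ is centered and its covariance $\Sigma$ has trace at most $1$.

By Lemma~\ref{lem:closure}(c) and the central limit theorem, the sequence $\xi_s=\Sigma^{1/2}G_s$ is also $\gamma$-robust for every length, where the $G_s$ are independent standard Gaussians in $\R^d$.

\paragraph{The stakes.} Let $Y_0$ be an independent uniformly random unit vector, and define recursively
\[
r_{s-1}\coloneqq\E\|Y_{s-1}\|,\qquad h_s\coloneqq\|Y_{s-1}\|/r_{s-1},\qquad Y_s\coloneqq Y_{s-1}+h_sG_s.
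\]
Then $\E h_s=1$. Besides $\xi_{1:s-1}$, the stakes depend on $Y_0$ and on the components of the Gaussians in $\ker\Sigma$. These are independent of $\xi$, so we may condition on them, apply~\eqref{eq:robust}, and average. Each $Y_s$ has a rotation-invariant law, so $\E\|\Sigma^{1/2}Y_s\|\le r_s\sqrt{\tr\Sigma/d}\le r_s/\sqrt d$. Taking $S=[T]$ gives
\begin{equation}\label{eq:walk}
\sqrt{\gamma T}\le\E\|\Sigma^{1/2}(Y_T-Y_0)\|\le(r_T+1)/\sqrt d.
\end{equation}

Rotation invariance also gives $r_s=\E\|r_{s-1}e_1+G\|\ge r_{s-1}$ for a standard Gaussian $G$. The quantity $r(\|re_1+G\|-r-\ip{e_1}{G})$ lies in $[0,\|G\|^2/2]$, and it tends to $(\|G\|^2-\ip{e_1}{G}^2)/2$ as $r\to\infty$. By dominated convergence,
\[
\E\|re_1+G\|=r+\frac{d-1+o(1)}{2r}.
\]
Hence either $(r_s)$ is bounded, or $r_s^2-r_{s-1}^2\to d-1$. In both cases $r_T^2\le(d-1+o(1))T$, and \eqref{eq:walk} gives $\gamma\le(d-1)/d$.
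\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(1)]
Let $\gamma'>\gamma>1-1/d$. By Lemma~\ref{lem:sharp}, for some $T$ there is no $\gamma$-robust sequence of length $T$. By Lemma~\ref{lem:reduction} and~\eqref{eq:gamma-tree}, some $b$ satisfies $\OPT_d(\calM_{T,b})\le\gamma'/T\le\gamma'\,\Gamma(\calM_{T,b})$. The reverse bound on the infimum is Theorem~\ref{thm:lower}.
\end{proof}

\subsection{The Logarithmic Gap in Dimension One}

A scalar gambler who stakes a fixed fraction of their wealth keeps $\E|\text{wealth}|$ constant, unless a jump is large enough to put them in debt. A robust sequence must therefore have jumps of every magnitude, and its variance has to be shared among them.

\begin{lemma}\label{lem:log}
Let $T=16^L$ for an integer $L\ge4$. Every $\gamma$-robust sequence of length $T$ in $\R$ has $\gamma=O(1/L)$.
\end{lemma}

\begin{proof}
Let $\alpha\coloneqq4/L$, and let $\eta_j\coloneqq1/(10\alpha2^j)$ for $j=L+1,\ldots,2L$. Write $z_-\coloneqq\max\{-z,0\}$.

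\paragraph{A magnitude with few jumps.} For every real $z$,
\[
\sum_j\eta_j^{-2}(1+\eta_jz)_-\le\sum_{j:\,1/\eta_j<|z|}|z|/\eta_j\le2z^2.
\]
So, for each $s$ and almost every history, the inequality
\begin{equation}\label{eq:few-jumps}
\E[(1+\eta_j\xi_s)_-\mid\xi_{1:s-1}]\le\alpha\eta_j^2
\end{equation}
fails for at most $2/\alpha=L/2$ values of $j$. By averaging, there are $j$ and an interval $I\subseteq[T]$ of length $K\coloneqq4^j$ such that $\sum_{s\in I}\Pr[\calE_s]\ge K/2$, where $\calE_s$ is the event~\eqref{eq:few-jumps}. Write $\eta\coloneqq\eta_j$, and note that $K\alpha^2\eta^2=1/100$ and $\alpha\eta^2\le1$. The variables $\zeta_s\coloneqq\one[\calE_s]\max\{\eta\xi_s,-1\}$ satisfy
\[
0\le\E[\zeta_s\mid\xi_{1:s-1}]\le\alpha\eta^2\qquad\text{and}\qquad\E[\zeta_s^2\mid\xi_{1:s-1}]\le\eta^2.
\]

\paragraph{The stakes.} For $S\subseteq I$, let $P_s\coloneqq\prod_{r\in S,\,r<s}(1+\zeta_r)\ge0$ and $h_s\coloneqq\eta\one[\calE_s]P_s$. The sum $\sum_{s\in S}h_s\xi_s$ has mean zero and is at most $\sum_{s\in S}P_s\zeta_s=P_{T+1}-1$. Its expected absolute value is therefore at most $2\E P_{T+1}\le2(1+\alpha\eta^2)^{|S|}$. By~\eqref{eq:robust},
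\begin{equation}\label{eq:stakes}
\sqrt\gamma\,\eta\sum_{s\in S}\E[\one[\calE_s]P_s]\le2\sqrt{|S|}\,(1+\alpha\eta^2)^{|S|}.
\end{equation}

\paragraph{A random set of rounds.} Include each element of $I$ in $S$ independently with probability $\alpha$, and average~\eqref{eq:stakes} over $S$. By Cauchy--Schwarz, the right-hand side averages to at most
\[
2\sqrt{\alpha K}\,(1+3\alpha^2\eta^2)^{K/2}\le3\sqrt{\alpha K}.
\]
The left-hand side averages to $\sqrt\gamma\,\eta\alpha\sum_{s\in I}\E[\one[\calE_s]\bar P_s]$, where $\bar P_s\coloneqq\prod_{r\in I,\,r<s}(1+\alpha\zeta_r)$. We have $\E\bar P_s\ge1$ and $\E\bar P_s^2\le(1+3\alpha^2\eta^2)^K\le e^{0.03}$. Hence $\E|\bar P_s-1|\le\sqrt{e^{0.03}-1}<1/4$, and the averaged left-hand side is at least
\[
\sqrt\gamma\,\eta\alpha\,(K/2-K/4)=\sqrt{\gamma K}/40.
\]
We conclude that $\gamma\le120^2\alpha=O(1/L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(2)]
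By Lemmas~\ref{lem:reduction} and~\ref{lem:log}, for each $T=16^L$ with $L\ge4$ there is $b$ such that $\OPT_1(\calM_{T,b})=O(1/(T\log T))$. The congestion $\Gamma$ of this menu is at least $1/T$, and $z\mapsto z/\ln(16/z)$ is increasing on $(0,1]$. Thus $\OPT_1=O(\Gamma/\ln(16/\Gamma))$. Finally, Theorem~\ref{thm:scalar}(2) forces $\Gamma\to0$ as $T\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The logarithmic gain in Theorem~\ref{thm:tight}(2) requires adaptivity, as the classical hyperplane rounding shows. Pad an optimal shock system with single-timestep shocks so that $\sum_kv_k(i)^2=1$ for all $i$. Let $x_i=\sgn(\sum_kv_k(i)G_k)$ for independent standard Gaussians $G_k$. The variable $Z_o=\sum_{s_k>t_o}\ip{a_o}{v_k}G_k$ is independent of $x_{1:t_o}$, has variance $V(o)$, and satisfies $\E[\mu_oZ_o]=\sqrt{2/\pi}\,V(o)$. By Cauchy--Schwarz, every oblivious forecaster has error at least $(2/\pi)\Gamma$.

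Theorem~\ref{thm:lower} also covers categorical data. Suppose that each $x_i$ is one of at least three standard basis vectors, so that the targets are weighted frequencies. Place the planar construction in the incircle of the triangle $e_1e_2e_3$, which has radius $1/\sqrt6$. Then round each entry independently to a vertex while preserving its mean. The same witnesses show that the optimal error lies in $[\Gamma/12,\Gamma]$ for every menu. Thus adaptivity is worth only a constant factor with three or more outcomes, although it is worth an unbounded factor with two.

We have not found a constant-factor characterization for all scalar menus, and Theorem~\ref{thm:tight} shows that congestion is not one. It would be interesting to know whether any efficiently computable measure is. A more concrete question is which targets besides windows allow shocks to be flattened; unimodal weights are a natural next case. Finally, our tight examples come from a compactness argument, and we do not know how short their horizons can be.

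\appendix

\section{Proofs of Corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:windows}}

\begin{proof}
Since $\OPT_1\le\OPT_d\le\Gamma$, by Theorem~\ref{thm:scalar}(1) it suffices to show that $\Gamma=\Theta(1/\Lambda)$.

\paragraph{Lower bound.} Let $\rho(Q)\coloneqq1/(14\Lambda)$ if $Q=Q_o$ for some $o$, and $\rho(Q)\coloneqq0$ otherwise. Fix $Q\in\calD$. Each $Q_o\subseteq Q$ of length $2^j$ lies in a window of scale $j$ or $j+1$ inside $Q^+$. The distinct intervals $Q_o\subseteq Q$ therefore have total length at most
\[
\sum_j\big(|U_j(Q^+)|+|U_{j+1}(Q^+)|\big)\le2\Lambda|Q^+|\le14\Lambda|Q|.
\]
So $\rho$ is a $1$-packing with $\rho[o]\ge1/(14\Lambda)$. Lemmas~\ref{lem:from-packing} and~\ref{lem:dual} give $\Gamma=\Omega(1/\Lambda)$.

\paragraph{Upper bound.} Let $J$ attain $\Lambda$. For each $j$, take a minimal cover of $U_j(J)$ by windows of scale $j$ inside $J$. When they are listed from left to right, the odd-numbered windows are disjoint, and so are the even-numbered ones. Keep the class with the larger total length. The kept windows of all scales have total length $w\ge\Lambda|J|/2$. Give each kept window $I$ probability $|I|/w$.

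Fix a cut $s$ and $z\in\R^n$. For $r\ge1$, let $z'_r\coloneqq|z_{s+r-1}|$ if $s+r-1\in J$, and $z'_r\coloneqq0$ otherwise. Since lead times are zero, $a_o^s\ne0$ only if $s\in I_o$. This holds for at most one kept window of each scale. Using Cauchy--Schwarz and $\sum_{r\le R}r^{-1/2}\le2\sqrt R$,
\[
\sum_op_o\ip{a_o^s}{z}^2\le\frac1w\sum_j2^{-j}\Big(\sum_{r\le2^{j+1}}z'_r\Big)^2\le\frac4w\sum_r\sqrt r\,(z'_r)^2\sum_{j:\,2^{j+1}\ge r}2^{-(j+1)/2}\le\frac{14}w\sum_{i\in J}z_i^2.
\]
Thus $q=(14/w)\one_J$ is feasible, and $\Gamma\le28/\Lambda$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pls}}

\begin{proof}
In the definition of $\Lambda$, we may assume that $J$ starts at the beginning of a block. Indeed, no window inside $J$ covers a timestep before the first such beginning. Let $e\coloneqq\max J$, and let $r(i)\ge1$ be the position of timestep $i$ within its block.

Every window inside $J$ that contains $i$ has length between $r(i)$ and $|J|$. Moreover, every length between $r(i)$ and $r(i)+e-i$ occurs. So the number $c(i)$ of scales that cover $i$ satisfies
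\[
\log_2\frac{e-i+1}{r(i)}\le c(i)\le2+\log_2\frac{|J|}{r(i)}.
\]
Average over $i\in J$ and use $\log_2(l!)=l\log_2l-O(l)$. The average of $c(i)$ is then $H(J)\pm O(1)$, where $H(J)$ is the entropy of the block that contains a uniformly random element of $J$.

The maximum of $H(J)$ over unions of complete blocks is $H^\star$. If the last block of $J$ is incomplete, the chain rule gives $H(J)\le1+H^\star$. Hence $|\Lambda-H^\star|=O(1)$. Since $\Lambda\ge1$, we get $\Lambda=\Theta(1+H^\star)$, and Corollary~\ref{cor:windows} applies.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:packing}

We use the Hardy--Littlewood maximal inequality. It states that for $f\in\ell_2(\mathbb Z)$, the function $f^*(i)\coloneqq\sup_{I\ni i}\frac1{|I|}\sum_{i'\in I}|f(i')|$, with the supremum over finite intervals, satisfies $\sum_if^*(i)^2\le O(1)\cdot\sum_if(i)^2$.

\begin{proof}[Proof of Lemma~\ref{lem:to-packing}]
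For $j\ge0$, let $v_k^j$ be the restriction of $v_k$ to the timesteps $i$ with $2^j\le i-s_k+1<2^{j+1}$. There are at most $2^j$ of them. Let
\[
g_j(i)\coloneqq\Big(\sum_k\big(v_k^j(i)^2+v_k^{j+1}(i)^2\big)\Big)^{1/2},\qquad\text{so that}\qquad\sum_jg_j(i)^2\le2.
\]
For $Q\in\calD$, define
\[
N(Q)\coloneqq\sum_{j:\,2^j\le4|Q|}\sqrt{\frac{2^j}{|Q|}}\cdot\frac1{|Q|}\sum_{i\in Q^+}g_j(i)^2,\qquad A_j(Q)\coloneqq\Big(\frac1{|Q|}\sum_{i\in Q^+}g_j(i)\Big)^2.
\]
Let $F_j(Q)$ be the maximum of $A_j(Q')$ over $Q'\in\calD$ with $Q'\supseteq Q$ and $|Q'|\le2^j$, where an empty maximum is $0$. Let $\rho_j(Q)\coloneqq F_j(Q)-F_j(\widehat Q)\ge0$, where $\widehat Q$ is the dyadic parent of $Q$. We show that $\rho\coloneqq N+\sum_j\rho_j$ has the required properties.

Fix an option $o$, and write $I=I_o$, $Q=Q_o$, and $i_0=\min I$. We split the shocks with $s_k>t_o$ according to their distance from $I$.

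\paragraph{Near shocks.} Suppose that $i_0-s_k<4|Q|$. For $i\in I$, we have $i-s_k+1<8|Q|$, so only the pieces $v_k^j$ with $2^j\le4|Q|$ meet $I$. The numbers $w_j\coloneqq\sqrt{2^j/|Q|}$ sum to less than $7$ over these $j$. Applying Cauchy--Schwarz twice,
\[
\ip{a_o}{v_k}^2\le7\sum_{j:\,2^j\le4|Q|}\frac{\ip{a_o}{v_k^j}^2}{w_j}\le7\sum_{j:\,2^j\le4|Q|}\frac{2^j}{w_j|Q|^2}\sum_{i\in I}v_k^j(i)^2.
\]
Summing over $k$, the near shocks contribute at most $7N(Q)$ to $V(o)$.

\paragraph{Far shocks.} Group the other shocks by the index $j$ with $2^j\le i_0-s_k<2^{j+1}$. Then $2^j\ge4|Q|>|I|$. For a shock in group $j$, we have $v_k=v_k^j+v_k^{j+1}$ on $I$. By Minkowski's inequality, the group contributes at most $(\frac1{|I|}\sum_{i\in I}g_j(i))^2\le A_j(Q)$ to $V(o)$.

If the group is nonempty, then $t_o<i_0-2^j$. Every $Q'\in\calD$ with $Q'\supseteq Q$ and $|Q'|\le2^j$ then lies after $t_o$. Telescoping over these intervals gives $\rho_j[o]\ge F_j(Q)\ge A_j(Q)$. Combining the near and far shocks, we get $V(o)\le7\rho[o]$.

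\paragraph{The packing condition.} Fix $R\in\calD$. If $Q\subseteq R$, then $Q^+\subseteq R^+$. Each timestep lies in $Q^+$ for at most $7$ dyadic intervals $Q$ of each length. Summing a geometric series over these lengths gives
\[
\sum_{Q\subseteq R}N(Q)|Q|\le49\sum_j\sum_{i\in R^+}g_j(i)^2=O(|R|).
\]
For each $j$, telescoping and the maximal inequality give
\begin{align*}
\sum_{Q\subseteq R}\rho_j(Q)|Q|&=\sum_{i\in R}\big(F_j(\{i\})-F_j(\widehat R)\big)\le\sum_{i\in R}\ \max_{Q:\,i\in Q\subseteq R}A_j(Q)\\
&\le49\sum_{i\in R}(g_j\one_{R^+})^*(i)^2\le O(1)\cdot\sum_{i\in R^+}g_j(i)^2.
\end{align*}
The sum over $j$ is again $O(|R|)$. Hence $\rho$ is an $O(1)$-packing.
\end{proof}

\section{Proofs for Section~\ref{sec:tight}}\label{app:tight}

\subsection{Proof of Lemma~\ref{lem:closure}}

\begin{proof}
Both sides of~\eqref{eq:robust} are continuous in $h_s\in L^2$, so it suffices to check~\eqref{eq:robust} for nonnegative bounded continuous functions $h_s$. Similarly, the two moment conditions say that $\E[\phi\,\xi_s]=0$ and $\E[\phi\|\xi_s\|^2]\le\E\phi$ for all nonnegative bounded continuous $\phi=\phi(\xi_{1:s-1})$.

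The bound $\E\|\xi_s\|^2\le1$ gives tightness and uniform integrability of the $\xi_s$. By uniform integrability, the first moment condition and~\eqref{eq:robust} pass to weak limits. The second moment condition does so by Fatou's lemma. This proves compactness.

In (a), (b), and (c), the moment conditions follow from the tower property. Inequality~\eqref{eq:robust} for the new sequence follows from that for the original one. In (a), we use the same stakes. In (b), we multiply them by the indicator of the event. In (c), we use the stake of each group on all $k$ of its terms.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{proof}
Fix $b$ large enough that $g_b\coloneqq\sqrt\gamma-2\sqrt{T/b}>0$.

\paragraph{A hard distribution.} There is a finitely supported distribution of $x$ under which every forecaster has expected error at least $\gamma'/T$. To see this, restrict the entries to a finite $\epsilon$-net of $\B^d$. Forecasts may be assumed to lie in $\B^d$, so rounding the data to the net changes the error by at most $4\epsilon$. For small $\epsilon$, the restricted game therefore still has value above $\gamma'/T$. In that game, the error vectors of randomized forecasters form a bounded convex set in a finite-dimensional space, and the minimax theorem gives the distribution.

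\paragraph{A subtree with no cheap options.} Call an option $o$ \emph{cheap} if
\[
\E\big[\|\mu_o-\E[\mu_o\mid x_{1:t_o}]\|^2\bigm|x_{1:t_o}\big]<\gamma/T.
\]
Consider the forecaster that takes the first cheap option and predicts its conditional mean. If none appears, it takes an option at the last available time and predicts $0$. Its error is at most $\gamma/T+\Pr[\text{no option is cheap}]$. So no option is cheap with probability at least $c\coloneqq(\gamma'-\gamma)/T$.

The $b$ subtrees at depth $1$ are revealed one after another. By the chain rule, there are a node $u_1$ at depth $1$ and a value of $x_{1:t(u_1)}$ given which, with probability at least $c^{1/b}$, no option in the subtree of $u_1$ is cheap. From now on, we condition on this value.

\paragraph{A bounded martingale.} Extend $u_1$ to a uniformly random path $u_1,\ldots,u_{T+1}$ down to a leaf, independently of $x$. For $0\le s\le T$, let $\calG_s$ be generated by $u_{s+1}$ and $x_{1:t(u_{s+1})}$. Let $m_u(S)$ and $m_u^\lambda$ be the conditional means of $y_u(S)$ and $y_u^\lambda$ given $x_{1:t(u)}$, where $y_u^\lambda$ is defined by the same formula at every depth. Then
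\[
M_s(S)\coloneqq m_{u_{s+1}}(S)=\E[y_{u_{T+1}}(S)\mid\calG_s]
\]
is a martingale in $\B^d$. Write $\Delta_s(S)\coloneqq M_s(S)-M_{s-1}(S)$. Let $\calE_s\in\calG_{s-1}$ be the event that no option at $u_s$ is cheap, so that $\Pr[\calE_s]\ge c^{1/b}$.

Fix an atom of $\calG_{s-1}$ inside $\calE_s$. Write $u=u_s$, and let $\|\cdot\|_*$ be the $L^2$ norm conditional on this atom. With $u'$ ranging over the children of $u$,
\[
y_u^\lambda-m_u^\lambda=\frac1b\sum_{u'}(y_{u'}^\lambda-m_{u'}^\lambda)+\frac1b\sum_{u'}(m_{u'}^\lambda-m_u^\lambda).
\]
For $\lambda$ in the net, the left-hand side has norm at least $\sqrt{\gamma/T}$. The summands in the first average are martingale differences of norm at most $1$, so that average has norm at most $b^{-1/2}$. By Jensen's inequality, the second average has norm at most $\|m_{u_{s+1}}^\lambda-m_u^\lambda\|_*$. Therefore,
\[
\Big\|\sum_{S\ni s}\lambda_S\sqrt{|S|/T}\,\Delta_s(S)\Big\|_*\ge\sqrt{\gamma/T}-b^{-1/2}.
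\]
Since $\|\Delta_s(S)\|_*\le1$, passing from the net to an arbitrary $\lambda$ costs at most $1/b$. So every point in the convex hull of $\{\sqrt{|S|}\,\Delta_s(S):S\ni s\}$ has norm at least $g_b$.

\paragraph{The robust sequence.} On each such atom, let $\xi_s$ be the minimum-norm point of this convex hull, scaled to have norm $1$. Outside $\calE_s$, let $\xi_s\coloneqq0$. Then $\xi_s$ is $\calG_s$-measurable, $\E[\xi_s\mid\calG_{s-1}]=0$, and $\E[\|\xi_s\|^2\mid\calG_{s-1}]\le1$. The optimality of the minimum-norm point gives
\[
\sqrt{|S|}\cdot\E[\ip{\Delta_s(S)}{\xi_s}\mid\calG_{s-1}]\ge g_b\one[\calE_s]\qquad\text{for all }S\ni s.
\]
Let $S\ne\emptyset$, and let $h_s=h_s(\xi_{1:s-1})$ be nonnegative, bounded, and continuous. Using $\|M_T(S)\|\le1$ and the martingale property,
\[
\E\Big\|\sum_{s\in S}h_s\xi_s\Big\|\ge\sum_{s\in S}\E[h_s\ip{M_T(S)}{\xi_s}]=\sum_{s\in S}\E[h_s\ip{\Delta_s(S)}{\xi_s}]\ge\frac{g_b}{\sqrt{|S|}}\sum_{s\in S}\E[h_s\one[\calE_s]].
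\]
Finally, let $b\to\infty$ along a subsequence on which the laws of $(\xi_1,\ldots,\xi_T)$ converge weakly. We have $g_b\to\sqrt\gamma$ and $\Pr[\calE_s]\to1$. As in the proof of Lemma~\ref{lem:closure}, the moment conditions and the last inequality pass to the limit, which is therefore $\gamma$-robust.
\end{proof}

\end{document}
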